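# A momentum limit and coning limit cycles for geometric PID-type attitude control on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks when the gain condition $k_D>k_I>0$ is enough for stability of the PID-type attitude tracking law of Eslamiat, Wang and Sanyal, whatever the proportional gain and weight matrix. For every inertia, $2\sqrt{k_D(k_D-k_I)}$ is shown to be the sharp bound on the reference angular momentum that guarantees local exponential stability for all such choices. For a constant reference, almost global stability holds for all such choices if and only if the inertia is spherical. For every other rigid body and every sufficiently large proportional gain $k_P$, a suitable weight matrix, slightly misaligned with the principal axes, produces an exponentially stable coning motion of amplitude of order $k_P^{-1/4}$. This motion can be reached with the integrator initialized at zero. The construction also applies to the classical body-frame PID law. One additional term in the integrator restores almost global tracking of references with bounded angular velocity.

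## 1. Introduction

Integral action is added to a PD controller to remove the steady state error caused by constant disturbances. The price is usually a restriction on the gains. Geometric PD attitude control needs no such restriction, because its energy decreases for all positive gains. It is therefore useful to know whether an integrator can be added while leaving the proportional action completely free.

Zhang, Sarlette and Ling [1] achieved this for a double integrator on a Lie group by integrating the whole PD command. Their only condition is $k_D>k_I$, but their model has no gyroscopic torque. Goodarzi, Lee and Lee [2] include the gyroscopic torque and obtain almost global tracking, under inequalities that tie the integrator to the proportional gain, the inertia and the reference rate. Maithripala and Berg [3] use a different, covariant integrator.

Eslamiat, Wang and Sanyal [4] apply an inertia-weighted integral of the PD command to a rigid body without cancelling the gyroscopic torque. They assert almost global tracking, using only $k_D>k_I$. However, their Lyapunov derivative omits a term that couples the integrator to the gyroscopic torque. This raises the question studied here: *for which motions, and for which bodies, is $k_D>k_I$ actually enough?*

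For motions, the answer is a sharp bound on the reference angular momentum, independent of the inertia (Theorem 1). For bodies, only a spherical inertia allows almost global regulation for every proportional gain and weight matrix (Theorem 2 and Corollary 1). The second obstruction is invisible to linearization. It is a small stable limit cycle that coexists with a stable set point, and it appears at high proportional gain for suitably chosen weights.

Some related phenomena are known. Actively controlled flywheels lose stability at high spin [5], so the new content of Theorem 1 is the exact constant and its validity for time-varying references. The mean body rate produced by coning is classical [6]. The closest negative result known to us is that of Zhao, Zhu and Guo [7]. They construct a particular manipulator that has a non-convergent solution for every triple of scalar PID gains. Theorem 2 concerns selected gains, but it applies to every non-spherical rigid body and gives an attracting orbit, which rules out almost global stability.

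Section 2 states the model and the control law. Section 3 gives the error dynamics. Section 4 contains the theorems and their proofs. Section 5 gives examples and comparisons, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Rigid body and reference attitude

Let $R\in\mathrm{SO}(3)$ be the attitude and $\Omega$ the body angular velocity. With $x^\times y=x\times y$, the dynamics are

$$\dot R=R\Omega^\times,\qquad J\dot\Omega=J\Omega\times\Omega+\tau. \tag{1}$$

The inertia $J$ is symmetric and positive definite. As for any physical body, each principal moment is at most the sum of the other two. We call $J$ *spherical* if it is a multiple of $I$. The reference satisfies $\dot R_d=R_d(\Omega^d)^\times$, with $\Omega^d$ bounded and continuously differentiable. The tracking errors are $Q=R_d^TR$ and $\omega=\Omega-Q^T\Omega^d$.

### 2.2. Control law

A weight matrix $K$ is *admissible* if it is symmetric with distinct positive eigenvalues. Write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and define $S_K(Q)$ by

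$$\tfrac{d}{dt}\langle K,I-Q\rangle=\omega^TS_K(Q)\quad\text{when }\dot Q=Q\omega^\times .$$

The law of [4] is

$$\begin{aligned}
\tau&=k_IF_I-k_PS_K(Q)-k_D\omega+J(Q^T\dot\Omega^d-\omega^\times Q^T\Omega^d)-J\Omega\times Q^T\Omega^d,\\
J\dot F_I&=-k_PS_K(Q)-k_D\omega .
\end{aligned}\tag{2}$$

Throughout, $k_P>0$, $k_I>0$ and $k_{DI}:=k_D-k_I>0$.

In [4], $K$ is diagonal and $J$ is not required to be. A constant rotation of the body frame makes any admissible $K$ diagonal and preserves the form of (1)–(2). The two settings are therefore the same.

## 3. Tracking error dynamics

Substituting (2) in (1) gives

$$\begin{aligned}
\dot Q&=Q\omega^\times,\\
J\dot\omega&=J\Omega\times\omega+k_IF_I-k_PS_K(Q)-k_D\omega,\\
J\dot F_I&=-k_PS_K(Q)-k_D\omega .
\end{aligned}\tag{3}$$

We call an equilibrium *almost globally stable* if it is locally exponentially stable and attracts all initial states $(Q,\omega,F_I)$ outside a set of measure zero.

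Let $(q_0,x/2)$ be a unit quaternion of $Q$, and put $H=(\operatorname{tr}K)I-K$. Then

$$\langle K,I-Q\rangle=\tfrac12x^THx,\qquad \dot x=q_0\omega+\tfrac12x\times\omega,\qquad S_K=q_0Hx-\tfrac12x\times Hx. \tag{4}$$

For admissible $K$, the first expression is a quadratic form with distinct eigenvalues on the quaternion sphere. It therefore has four critical points on SO(3), all nondegenerate, and only $I$ is a local minimum.

Conversely, $K=\frac12(\operatorname{tr}H)I-H$. This matrix is admissible exactly when the eigenvalues of $H$ are distinct and satisfy the strict triangle inequalities.

## 4. Main Results

### 4.1. The angular momentum limit

Define

$$\Pi_*=2\sqrt{k_Dk_{DI}},\qquad z=F_I-\omega,\qquad y=k_IF_I-k_D\omega .$$

The following function has the form used in [1, 4], with a particular choice of coefficients.

**Lemma 1.** *Let*

$$W=\tfrac{k_I}{2}z^TJz+(k_D+k_{DI})\left(\tfrac12\omega^TJ\omega+k_P\langle K,I-Q\rangle\right).$$

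*Along (3),*

$$\dot W=-\|y\|^2-\tfrac14\Pi_*^2\|\omega\|^2-y^T(J\Omega\times\omega). \tag{5}$$

*Proof.* We have

$$k_Iz=y+k_{DI}\omega,\qquad J\dot z=-(y+k_D\omega)-J\Omega\times\omega. \tag{6}$$

The derivative of $\frac12\omega^TJ\omega+k_P\langle K,I-Q\rangle$ is $\omega^Ty$. In $\dot W$ the terms in $\omega^Ty$ cancel, leaving (5). ∎

The same calculation shows that equation (19) of [4] lacks the term $-F_I^T(J\Omega\times\omega)$.

**Theorem 1.** *Fix $J$ and $k_D>k_I>0$, and consider the equilibrium $(I,0,0)$ of (3).*

*(a) If $\sup_t\|J\Omega^d\|<\Pi_*$, it is locally exponentially stable for every $k_P$ and every admissible $K$.*

*(b) If in addition $J$ is spherical, it is almost globally stable.*

*(c) For every $\Pi'>\Pi_*$ there are $k_P$, an admissible $K$ and a constant $\Omega^d$ with $\|J\Omega^d\|<\Pi'$ for which it is unstable.*

*(d) For every $k_P$ and every admissible $K$, it is unstable for some constant $\Omega^d$.*

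*Proof.* (a) Near a critical point $Q_c$ with Hessian $H_c$, write $Q=Q_c\exp(x^\times)$ and $\xi=(x,\omega,F_I)$. The linearization of (3) is obtained by replacing the first equation by $\dot x=\omega$, $S_K$ by $H_cx$, and $J\Omega$ by $JQ_c^T\Omega^d$.

Suppose that $\sup_t\|JQ_c^T\Omega^d\|<\Pi_*$. By (5), the quadratic part $W_2$ of $W$ then satisfies $\dot W_2\le-c_1(\|y\|^2+\|\omega\|^2)$ along the linearization, for some $c_1>0$. Also,

$$\tfrac d{dt}(H_cx)^TJ\omega=-k_P\|H_cx\|^2+O\big(\|x\|\|y\|+\|x\|\|\omega\|+\|\omega\|^2\big).$$

Since $H_c$ is invertible, the form $\mathcal W=W_2+\eta(H_cx)^TJ\omega$ has a uniformly negative definite derivative for small $\eta>0$.

On a small ball, the nonlinear remainder of (3) has a small Lipschitz constant, uniformly in $t$. Hence any two solutions in that ball satisfy

$$\tfrac d{dt}\mathcal W(\xi-\tilde\xi)\le-c_2\|\xi-\tilde\xi\|^2,\qquad c_2>0. \tag{7}$$

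For $Q_c=I$ and small $\eta$, the form $\mathcal W$ is positive definite. Taking $\tilde\xi=0$ proves (a).

(b) For spherical $J$, we have $\|J\Omega\times\omega\|\le\|J\Omega^d\|\|\omega\|$. By (5), all solutions are bounded and $y,\omega$ are square integrable. Barbalat's lemma gives $\omega\to0$ and $F_I\to0$. The integrator equation then gives $\int_t^{t+1}S_K\to0$. Since $\dot S_K\to0$, we obtain $S_K\to0$, so $Q$ converges to a critical point $Q_c$.

Suppose $Q_c\ne I$. Inequality (7) holds near $Q_c$, because $\|JQ_c^T\Omega^d\|=\|J\Omega^d\|$. There is also a vector $\xi_-=(x_-,0,0)$ with $\mathcal W(\xi_-)<0$.

Let $\mathcal B_n$ be the Borel set of states at time $n$ whose solutions remain in the ball and converge to its center. By (7), the difference of two points of $\mathcal B_n$ has $\mathcal W\ge0$. Each line parallel to $\xi_-$ thus meets $\mathcal B_n$ at most once, and $\mathcal B_n$ is null by Fubini's theorem. The initial states attracted to $(Q_c,0,0)$ lie in the preimages of the sets $\mathcal B_n$, $n\in\mathbb N$, under the flow. They therefore form a null set.

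(c) Use principal axes. Take $J\Omega^d=\Pi e_3$, $k_P=1$ and $H=\operatorname{diag}(\bar H,h_3)$, with $\bar H$ a $2\times2$ block. In the linearization, the first two components of $x,\omega,F_I$ decouple, and we restrict to them. Put

$$\bar J=\operatorname{diag}(J_1,J_2),\qquad E=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \mathsf T=\sqrt{k_D}\,I+\sqrt{k_{DI}}\,E.$$

Equation (5) becomes

$$\dot W_2=-\|y+\tfrac12\Pi_*E\omega\|^2-(\Pi-\Pi_*)\,y^TE\omega. \tag{8}$$

At $\Pi=\Pi_*$, consider solutions with $y\equiv-\frac12\Pi_*E\omega$. For these, (6) reads $\sqrt{k_{DI}}\,\bar JE\mathsf T\dot\omega=k_I\sqrt{k_D}\,\mathsf T\omega$, that is,

$$\dot\omega=\mathsf M\omega,\qquad \mathsf M=-k_I\sqrt{k_D/k_{DI}}\;E\mathsf B,\qquad \mathsf B=\mathsf T^{-1}\bar J^{-1}\mathsf T.$$

The equation for $\omega$ reads $\bar Hx=(\frac12\Pi_*E-\bar J\mathsf M)\omega$. If $\bar H$ is invertible, these solutions thus fill at most a plane.

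Since $\mathsf T$ is a multiple of a rotation, $\mathsf B$ is symmetric and positive definite. Hence $\mathsf M^2=-\nu_0^2I$ for some $\nu_0>0$. Choose

$$\bar H=(\tfrac12\Pi_*E-\bar J\mathsf M)\mathsf M=k_Ik_D\mathsf B+\nu_0^2\bar J, \tag{9}$$

which is symmetric and positive definite. Then $x=\mathsf M^{-1}\omega$ also satisfies $\dot x=\omega$. So there is indeed a plane of such solutions, and $i\nu_0$ is an eigenvalue.

This eigenvalue is geometrically simple, because (8) forces every periodic solution to lie in the plane. It is algebraically simple, because (8) makes all solutions bounded. It therefore continues smoothly to an eigenvalue $s(\Pi)$ with eigenvector $\xi(\Pi)$. The Hermitian version of (8) gives

$$2\operatorname{Re}s(\Pi)\,W_2(\xi(\Pi))=\tfrac12\Pi_*\|\omega(\Pi_*)\|^2(\Pi-\Pi_*)+O\big((\Pi-\Pi_*)^2\big).$$

This is positive for $\Pi$ slightly above $\Pi_*$.

Finally, take $h_3$ strictly between the difference and the sum of the eigenvalues of $\bar H$. If necessary, perturb $H$ slightly to make its eigenvalues distinct. The instability persists.

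(d) Take $J\Omega^d=\Pi e$, with $e$ a principal unit vector. Every nonzero root of

$$\det\big[s^3J-\Pi s^2e^\times+(sI+k_IJ^{-1})(k_PH+k_DsI)\big]$$

is an eigenvalue of the linearization. Put $s=\varsigma/\sqrt\Pi$ and let $\Pi\to\infty$. The determinant converges locally uniformly to $\det(k_Ik_PJ^{-1}H-\varsigma^2e^\times)$.

This limit is a quadratic polynomial in $\varsigma^2$. Its constant term is nonzero, and its leading coefficient is $k_Ik_Pe^TJ^{-1}He>0$. Replacing $e$ by $-e$ if necessary, it has a root $\varsigma^2\notin(-\infty,0]$, and hence a root with $\operatorname{Re}\varsigma>0$. Rouché's theorem gives an unstable eigenvalue for large $\Pi$. ∎

### 4.2. Coning limit cycles

Now let $R_d$ be constant, so that $\omega=\Omega$. We treat the larger family of controllers

$$\tau=-k_PS_K(Q)-K_D\Omega+u_I,\qquad \dot u_I=-\Gamma\big(k_PS_K(Q)+C\Omega\big). \tag{10}$$

Here $J,K_D,\Gamma,C$ are diagonal in a common body frame, and

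$$\Gamma>0,\qquad C\ge0,\qquad \mathsf D:=K_D-\Gamma J=\operatorname{diag}(d_1,d_2,d_3)>0. \tag{11}$$

The law (2) is the case $u_I=k_IF_I$, $K_D=C=k_DI$ and $\Gamma=k_IJ^{-1}$. For it, (11) is exactly $k_D>k_I>0$.

We use twice the following form of the periodic averaging theorem (see [8, Chapter 10]).

**Lemma 2.** *Consider $d\xi/d\phi=\epsilon f(\xi,\phi,\epsilon)$, with $f$ smooth and periodic in $\phi$. Let $\bar f$ be the mean of $f$ at $\epsilon=0$. Suppose that $\bar f$ has an exponentially stable equilibrium $\xi_*$ that attracts $\xi_0$. Then, for small $\epsilon>0$, the period map has a fixed point $\xi_\epsilon\to\xi_*$ with all multipliers inside the unit circle. This fixed point attracts a neighborhood of $\xi_0$ that does not depend on $\epsilon$.*

*Proof.* With period $T$, the period map is $\mathrm{id}+\epsilon T\bar f+O(\epsilon^2)$ in $C^1$ on compact sets. The implicit function theorem gives $\xi_\epsilon$. In a Lyapunov norm for the Jacobian of $\bar f$ at $\xi_*$, the map contracts a fixed ball about $\xi_*$ by a factor $1-c\epsilon$, with $c>0$. Its iterates approximate the flow of $\bar f$ on bounded time intervals, as in Euler's method. They therefore carry a fixed neighborhood of $\xi_0$ well inside this ball. ∎

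**Theorem 2.** *Fix $J,K_D,\Gamma,C$ satisfying (11), and consider (1), (10) with a constant reference.*

*(a) The set point $(Q,\Omega,u_I)=(I,0,0)$ is locally exponentially stable for every $k_P>0$ and every admissible $K$.*

*(b) Suppose $J$ is not spherical. Then there are an admissible $K_0$ and a symmetric $K_1$ such that, for all sufficiently large $k_P$, the weight $K=K_0+k_P^{-1/2}K_1$ is admissible and the closed loop has an orbitally exponentially stable periodic solution. Along it, the rotation angle of $Q$ is of exact order $k_P^{-1/4}$ and $\|\Omega\|$ is of exact order $k_P^{1/4}$. It attracts a nonempty open set of initial conditions $(Q,\Omega)$ with $u_I(0)=0$.*

The mechanism is as follows. When two axes oscillate at the same frequency along an ellipse, the body has a nonzero mean rate about the third axis. If the two moments of inertia differ, there can also be a mean gyroscopic torque about that axis. The integrator builds up a constant torque to balance it, and this torque does work through the mean rate. The proof shows that this work can offset the damping in a stable way.

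*Proof.* With $G=u_I-\Gamma J\Omega$, the closed loop is $\dot Q=Q\Omega^\times$ together with

$$\begin{aligned}
J\dot\Omega&=J\Omega\times\Omega-k_PS_K-\mathsf D\Omega+G,\\
\dot G&=-\Gamma\big(G+(C-\mathsf D)\Omega+J\Omega\times\Omega\big).
\end{aligned}\tag{12}$$

(a) Zero is not an eigenvalue of the linearization, since a null vector has $\Omega=0$, then $G=0$, then $Hx=0$. An eigenvalue $s\ne0$ with $\operatorname{Re}s\ge0$ would make

$$sJ+\frac{k_P}{s}H+\operatorname{diag}\left(\frac{d_js+\Gamma_jC_j}{s+\Gamma_j}\right)$$

singular. But by (11), this matrix has positive definite Hermitian part.

(b) The proof has five steps.

**Step 1: Choice of axes and constants.**

If the two largest moments differ, label the axes so that $J_1>J_2\ge J_3$. Otherwise, label them so that $J_1=J_3>J_2$. Reverse an axis if needed to keep the frame right-handed. Dividing $J,k_P,K_D,C,u_I$ by $J_3$, we may assume $J_3=1$. Put

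$$\delta=J_1-J_2\in(0,1],\qquad M=3(J_1+J_2)-4 .$$

For $h$ near $1$, define

$$A=M+\frac{9\delta^2}{2(4-h)},\qquad B=M-\frac{\delta^2}{h},\qquad m=\frac{\delta}{2A},\qquad c=\frac{A}{16J_1J_2},$$

$$a=\frac14\Big(M+\frac{\delta^2}h\Big),\qquad b=\frac\delta h-m,\qquad \theta=2a-\delta b=\frac B2+\delta m .$$

We claim that $A>\frac12$ and $\theta>0$ at $h=1$. In the first labeling $M>2$, and both claims are immediate. In the second, $M=2-3\delta$ and $\delta<1$, so

$$A=\tfrac12+\tfrac32(1-\delta)^2,\qquad 2A\theta=(1-\delta)\left[\tfrac32\delta(1-\delta)^2+\big(6\delta^2-\tfrac{19}2\delta+4\big)\right].$$

The last quadratic has negative discriminant, which proves the claim. Hence, for all $h$ near $1$,

$$0<m<1,\qquad a,\ b,\ c,\ \theta>0. \tag{13}$$

For $r>0$, define

$$\begin{aligned}
\beta(r)&=(1-m)J_1r-(1+m)J_2/r,&\qquad \psi(r)&=d_1r+d_2/r,\\
\varphi(r)&=(1-m)d_1r-(1+m)d_2/r,& \Xi(r)&=\theta\psi(r)+\delta\varphi(r).
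\end{aligned}$$

Both $\beta$ and $\varphi$ have positive derivatives. Let $r_0$ be the zero of $\beta$.

We have $\Xi=(\frac B2+\delta)d_1r+(\frac B2-\delta)d_2/r$, where $\frac B2+\delta=\theta+\delta(1-m)>0$. Thus $\Xi'(r_0)=0$ means

$$\frac{d_1J_2(1+m)}{d_2J_1(1-m)}=\frac{B-2\delta}{B+2\delta}.$$

Near $h=1$, the left side strictly decreases with $h$ and the right side strictly increases. So equality holds for at most one such $h$.

We can therefore fix $h=\nu^2$, with $\nu\in(1,2)$ rational and close to $1$, such that (13) holds and

$$\Xi'(r_0)\ne0,\qquad \delta<h<J_1+J_2,\qquad h\notin\{J_1,J_2\}.$$

Put $\epsilon=k_P^{-1/2}$, and choose $K$ through

$$H=\operatorname{diag}(J_1,J_2,h)+\epsilon\operatorname{diag}(\Delta,0),\qquad \Delta=\begin{bmatrix}2J_1c\sigma&\rho/2\\ \rho/2&0\end{bmatrix}. \tag{14}$$

The constants $\rho,\sigma$ will be fixed in Step 4, independently of $\epsilon$. This $K$ has the stated form and is admissible for small $\epsilon\ge0$.

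**Step 2: Scaling.**

In the coordinates (4), with $q_0>0$, set

$$x_j=\epsilon^{1/2}X_j,\qquad \Omega_j=\epsilon^{-1/2}V_j,\qquad G_j=\epsilon^{-1/2}g_j\qquad(j=1,2),$$

$$x_3=\epsilon X_3,\qquad \Omega_3=V_3,\qquad G_3=\epsilon^{-1}g .$$

Write $X=(X_1,X_2)$ and $\mathcal R=(X_1^2+X_2^2)/8$, so that $q_0=1-\epsilon\mathcal R+O(\epsilon^2)$. A prime on a state variable denotes its derivative with respect to $t/\epsilon$.

Equations (4) and (12) become a system that is smooth in $\epsilon$. Up to $O(\epsilon^2)$, it is

$$\begin{aligned}
X_1'&=V_1+\epsilon\big[-\mathcal RV_1+\tfrac12(X_2V_3-V_2X_3)\big],\\
X_2'&=V_2+\epsilon\big[-\mathcal RV_2-\tfrac12(X_1V_3-V_1X_3)\big],\\
J_1V_1'&=-J_1X_1+\epsilon\big[\mathcal RJ_1X_1+\tfrac{h-J_2}2X_2X_3+(J_2-1)V_2V_3-(\Delta X)_1-d_1V_1+g_1\big],\\
J_2V_2'&=-J_2X_2+\epsilon\big[\mathcal RJ_2X_2-\tfrac{h-J_1}2X_1X_3-(J_1-1)V_1V_3-(\Delta X)_2-d_2V_2+g_2\big],\\
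X_3'&=V_3+\tfrac12(X_1V_2-X_2V_1)-\epsilon\mathcal RV_3,\\
V_3'&=-hX_3+\delta V_1V_2-\tfrac\delta2X_1X_2+g\\
&\qquad+\epsilon\big[\mathcal RhX_3+\tfrac12X_1(\Delta X)_2-\tfrac12X_2(\Delta X)_1-d_3V_3\big],\\
g_1'&=-\epsilon\Gamma_1\big[g_1+(C_1-d_1)V_1+(J_2-1)V_2V_3\big],\\
g_2'&=-\epsilon\Gamma_2\big[g_2+(C_2-d_2)V_2-(J_1-1)V_1V_3\big],\\
g'&=-\epsilon\Gamma_3\big[g+\delta V_1V_2\big].
\end{aligned}\tag{15}$$

For $j=1,2$, put $Z_j=X_j-iV_j$ and $N_j=|Z_j|^2$. Write $\bar Z_1Z_2=P+iL$. Then

$$X_1V_2-X_2V_1=-L,\qquad \delta V_1V_2-\tfrac\delta2X_1X_2=\tfrac\delta4P-\tfrac{3\delta}4\operatorname{Re}(Z_1Z_2).$$

At $\epsilon=0$ we have $Z_j'=iZ_j$, and the third axis has the particular solution

$$X_3^*=c_0+\eta\operatorname{Re}(Z_1Z_2),\qquad V_3^*=\tfrac12L-2\eta\operatorname{Im}(Z_1Z_2),$$

where

$$c_0=\frac{g+\delta P/4}{h},\qquad \eta=\frac{3\delta}{4(4-h)}.$$

Define $Z_3=(X_3-X_3^*)-i(V_3-V_3^*)/\nu$. At $\epsilon=0$, it satisfies $Z_3'=i\nu Z_3$. The unperturbed flow is periodic because $\nu$ is rational.

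**Step 3: The averaged equations.**

We average the terms of order $\epsilon$ along the unperturbed flow, and write the result in the original time $t$.

*The equations for $Z_1,Z_2$.* Let $[\,\cdot\,]$ denote the Fourier component of frequency $1$. Terms containing $Z_3$ or $\bar Z_3$ have non-integer frequency and do not contribute. Using $X_2=(Z_2+\bar Z_2)/2$ and $V_2=i(Z_2-\bar Z_2)/2$, we find

$$\begin{aligned}
[X_2X_3]&=\tfrac12c_0Z_2+\tfrac14\eta N_2Z_1,&\qquad [V_2X_3]&=\tfrac i2c_0Z_2-\tfrac i4\eta N_2Z_1,\\
[X_2V_3]&=\tfrac14LZ_2+\tfrac i2\eta N_2Z_1,& [V_2V_3]&=\tfrac i4LZ_2+\tfrac12\eta N_2Z_1.
\end{aligned}$$

The terms with $\mathcal R$ in $Z_1'$ add up to $-i\epsilon\mathcal RZ_1$, and $\mathcal R$ has mean $(N_1+N_2)/16$. Hence

$$\begin{aligned}
2iJ_1\dot Z_1={}&\tfrac{J_1}8(N_1+N_2)Z_1-(\Delta Z)_1-id_1Z_1\\
&+iJ_1[X_2V_3-V_2X_3]+(h-J_2)[X_2X_3]+2(J_2-1)[V_2V_3],
\end{aligned}$$

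where $Z=(Z_1,Z_2)$. The second line equals

$$\tfrac{h+\delta}2c_0Z_2+\tfrac{J_1+2J_2-2}4\,iLZ_2+\tfrac{h-4-3\delta}4\eta N_2Z_1 .$$

Now substitute $iLZ_2=PZ_2-N_2Z_1$, and define $u$ by

$$2u=aP+\delta g/h-\rho .$$

This gives the first of the two equations

$$\begin{aligned}
2iJ_1\dot Z_1&=\Big(\tfrac{J_1}8(N_1+N_2)-\tfrac A8(1+m)N_2-2J_1c\sigma-id_1\Big)Z_1+\big(u+\tfrac g2\big)Z_2,\\
2iJ_2\dot Z_2&=\Big(\tfrac{J_2}8(N_1+N_2)-\tfrac A8(1-m)N_1-id_2\Big)Z_2+\big(u-\tfrac g2\big)Z_1 .
\end{aligned}\tag{16}$$

The second follows by exchanging the indices $1,2$ and changing the signs of $X_3,V_3,g$. This preserves the form of (15) and reverses the signs of $\delta,m,\eta,L$.

*The equations for $g_1,g_2,g$.* For $j=1,2$, both $V_j$ and $V_jV_3$ have mean zero. The mean of $V_1V_2$ is $P/2$. Thus

$$\dot g_j=-\Gamma_jg_j,\qquad \dot g=-\Gamma_3(g+\delta P/2). \tag{17}$$

*The equation for $Z_3$.* The term of order $\epsilon$ in $Z_3'$ is affine in $Z_3,\bar Z_3$. Its part independent of these variables has integer frequencies, so it averages out. Its linear part has two sources.

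The first is the pair of equations for $X_3,V_3$, which contribute $-i\nu\mathcal RZ_3-\frac{d_3}2(Z_3-\bar Z_3)$.

The second is the derivative of $X_3^*-iV_3^*/\nu$. This expression is a combination, with real coefficients, of $g$, $Z_1Z_2$, $Z_1\bar Z_2$ and their conjugates. By (15), every monomial of $Z_1'$ that contains $Z_3$ or $\bar Z_3$ has an imaginary coefficient, and its other factor is $Z_2$ or $\bar Z_2$. The same holds with $1,2$ exchanged. By the chain rule, the resulting terms of frequency $\nu$ are imaginary multiples of $N_1Z_3$ and $N_2Z_3$.

Therefore

$$\dot Z_3=(-d_3/2+i\chi)Z_3 \tag{18}$$

for a real function $\chi$.

*Removing the common phase.* On the region $L>0$ we have $L=\sqrt{N_1N_2-P^2}$. Put

$$w=(1-m)J_1N_1-(1+m)J_2N_2-\sigma,\qquad \gamma=\frac{d_1}{2J_1}+\frac{d_2}{2J_2}.$$

Equations (16) and (17) give the closed system

$$\begin{aligned}
J_1\dot N_1&=-d_1N_1+(u+g/2)L,&\qquad \dot P&=-\gamma P-cwL,\\
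J_2\dot N_2&=-d_2N_2-(u-g/2)L,& \dot g&=-\Gamma_3(g+\delta P/2).
\end{aligned}\tag{19}$$

**Step 4: A stable equilibrium of (19).**

We show that, for suitable $\rho,\sigma$, system (19) has an exponentially stable equilibrium in $L>0$ that attracts a point with $g=0$.

Put

$$r=\sqrt{N_1/N_2},\qquad n=\sqrt{N_1N_2},\qquad p=2u-mg-\varphi(r)=aP+bg-\rho-\varphi(r).$$

Use $(r,g,p,w)$ as coordinates, with $r$ on one side of $r_0$. The side is chosen below, and we give $\sigma$ the sign that $\beta$ has there. Let $\mu=1/|\sigma|$.

Since $n=(w+\sigma)/\beta(r)$, on compact sets of these coordinates we have

$$1/L=\mu|\beta(r)|+O(\mu^2),\qquad L/n=1+O(\mu^2),\qquad L-n=O(\mu).$$

All three functions extend smoothly to $\mu=0$. From (19),

$$\begin{aligned}
2J_1\dot N_1/n&=p+(1+m)(g-\psi)+O(\mu^2),\\
2J_2\dot N_2/n&=-p+(1-m)(g-\psi)+O(\mu^2).
\end{aligned}$$

Define

$$\alpha(r)=\frac1{4J_1}+\frac{r^2}{4J_2},\qquad \lambda(r)=\frac{r\beta(r)}{4J_1J_2},\qquad \kappa=\frac{\Gamma_3}{2a}.$$

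Then (19) becomes

$$\begin{aligned}
\dot r&=\alpha p-\lambda(g-\psi)+O(\mu^2),\\
\dot g&=-\kappa\big(\theta g+\delta(p+\rho+\varphi)\big),\\
\dot w&=Lp+(L-n)\varphi,\\
\dot p&=-acLw-a\gamma P+b\dot g-\varphi'\dot r .
\end{aligned}\tag{20}$$

For $\zeta=p+i\sqrt{ac}\,w$, the last two equations give

$$\dot\zeta=i\sqrt{ac}\,L\zeta-\Lambda(r)p+f_1(r,g)+O(\mu),$$

where $f_1$ is smooth and, by (13),

$$\Lambda=\gamma+b\kappa\delta+\alpha\varphi'>0 .$$

Change time by $d\vartheta=\sqrt{ac}\,L\,dt$, and set $\tilde\zeta=e^{-i\vartheta}\zeta$. The system now has the form of Lemma 2, with small parameter $\mu$. Put $e=g-\psi(r)$. Up to the positive factor $|\beta(r)|/\sqrt{ac}$, the mean vector field is

$$\dot r=-\lambda e,\qquad \dot e=-f(r)e-\kappa\big(\Xi(r)+\delta\rho\big),\qquad \dot{\tilde\zeta}=-\tfrac12\Lambda\tilde\zeta, \tag{21}$$

where $f=\kappa\theta-\lambda\psi'$.

The function $\lambda$ has a simple zero at $r_0$, and $\Xi'(r_0)\ne0$. Hence there is a short open interval $\mathcal I$, with endpoint $r_0$, on which

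$$\lambda\Xi'<0,\qquad f\ge f_0:=\kappa\theta/2,\qquad 0<\psi\le\psi_0$$

for some constant $\psi_0$. This fixes the side of $r_0$.

Introduce a coordinate $\ell$ on $\mathcal I$ by $d\ell=-dr/\lambda$. It maps $\mathcal I$ onto a half-line $(\ell_0,\infty)$. Choose $\ell_*$ so large that $\ell_1:=\ell_*-\psi_0/f_0>\ell_0$. Let $r_*$ correspond to $\ell_*$, and fix $\rho=-\Xi(r_*)/\delta$. The first two equations of (21) become the damped oscillator

$$\dot\ell=e,\qquad \dot e=-fe-\Phi'(\ell),$$

where

$$\Phi'(\ell_*)=0,\qquad \Phi''=-\kappa\lambda\Xi'>0 .$$

Thus $(\ell,e,\tilde\zeta)=(\ell_*,0,0)$ is an exponentially stable equilibrium of (21).

We claim that it attracts the point $(\ell_*,-\psi(r_*),0)$, at which $g=0$. As long as $e<0$, we have $\ell\le\ell_*$ and $\dot e\ge-f_0\dot\ell$. Integrating gives $\ell\ge\ell_1$ and $|e|\le\psi_0$.

If $e$ reaches zero, the nonincreasing energy $\frac12e^2+\Phi(\ell)$ is at most $\Phi(\ell_1)$ from then on. By strict convexity of $\Phi$, this sublevel set is compact in $\{\ell>\ell_0\}$. In either case the solution stays in a compact set, and LaSalle's principle proves the claim.

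By Lemma 2, for large $|\sigma|$, the time-$2\pi$ map of (20) in the time $\vartheta$ has a fixed point with all multipliers inside the unit circle. This fixed point attracts a point with $g=0$.

System (20) is autonomous. If its vector field were nonzero at the fixed point, it would be an eigenvector with multiplier $1$. The fixed point is therefore an exponentially stable equilibrium. We fix such a $\sigma$.

**Step 5: Return to the closed loop.**

On compact subsets of $L>0$, the phase $\phi=\arg Z_1$ satisfies $\phi'=1+O(\epsilon)$. Use it as time in (15), with the variables

$$(N_1,\ N_2,\ P,\ g,\ g_1,\ g_2,\ e^{-i\nu\phi}Z_3).$$

The resulting system has the form of Lemma 2, since $\nu$ is rational. Its mean vector field is given by (17), (18) and (19); the change of time only alters the real function $\chi$.

By Step 4, this field has an exponentially stable equilibrium. The equilibrium attracts a point with $g=0$ and $Z_3=0$, for any values of $g_1,g_2$.

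For small $\epsilon$, Lemma 2 gives an attracting fixed point of the period map. This is an orbitally exponentially stable periodic solution of (12). Along it, the scaled variables are bounded and $L=X_2V_1-X_1V_2$ is bounded away from zero. The stated orders of magnitude follow from the scaling.

It remains to arrange $u_I(0)=0$. In the scaled variables, this means

$$g_j=-\Gamma_jJ_jV_j\quad(j=1,2),\qquad g=-\epsilon\Gamma_3V_3 .$$

Take the attracted point above at $\phi=0$, with these values of $g_1,g_2$. Keep all $X_j,V_j$ fixed, and change $g$ from $0$ to $-\epsilon\Gamma_3V_3$. The point moves by $O(\epsilon)$, so it stays in the neighborhood given by Lemma 2.

The basin of the periodic orbit thus meets $\{u_I=0\}$. Since the basin is open, the proof is complete. ∎

**Corollary 1.** *Fix $k_D>k_I>0$ and a constant reference. The law (2) makes $(I,0,0)$ almost globally stable for every $k_P>0$ and every admissible $K$ if and only if $J$ is spherical.*

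*Proof.* Necessity is Theorem 2(b). Sufficiency is Theorem 1(b); for a constant reference, it is essentially Proposition 2 of [1]. ∎

An exponentially stable periodic orbit persists under small changes of the parameters. The failure therefore occurs on an open set of inertias, gains and weight matrices.

### 4.3. Restoring almost global tracking

Both obstructions come from the gyroscopic term in (6). Feeding this term to the integrator removes it from (6), and the energy argument of [1, 4] then applies.

**Theorem 3.** *Keep the torque in (2), and replace the integrator by*

$$J\dot F_I=-k_PS_K(Q)-k_D\omega+J\Omega\times\omega .$$

*Let a constant body-frame disturbance torque $D$ act on the body. For every $J$, every bounded $\Omega^d$, every admissible $K$ and all gains $k_P>0$, $k_D>k_I>0$, the equilibrium $(I,0,-D/k_I)$ is almost globally stable.*

*Proof.* Replacing $F_I$ by $F_I+D/k_I$ removes the disturbance. Now $J\dot z=-(y+k_D\omega)$, so (5) holds without its last term. The bound on $\|J\Omega^d\|$ and the spherical inertia were used in Theorem 1(a), (b) only to control that term. The same proof therefore applies. ∎

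## 5. Examples and Comparisons

### 5.1. The momentum limit

Take $J=I$, $k_D=2$ and $k_I=1$, so that $\Pi_*=2\sqrt2$. Formula (9) gives $\bar H=4I$. In the variable $x_1+ix_2$, the characteristic polynomial is

$$s^3+(2-i\Pi)s^2+6s+4 .$$

At $\Pi=\Pi_*$ it has the root $s=-i\sqrt2$, and $\operatorname{Re}(ds/d\Pi)=\sqrt2/12>0$. This agrees with Theorem 1(c).

The quadrotor in [4] has $J=\operatorname{diag}(0.0820,0.0845,0.1377)$. For the illustrative gains $k_D=1$ and $k_I=3/4$, we get $\Pi_*=1$. Theorem 1(a) then guarantees local exponential tracking whenever $\|\Omega^d\|\le7.2$ rad/s, for every $k_P$ and admissible $K$. Since this inertia is not spherical, Theorem 2(b) also applies to it.

### 5.2. Comparison with PD and classical PID control

Without the integrator, the energy $\frac12\omega^TJ\omega+k_P\langle K,I-Q\rangle$ has derivative $-k_D\|\omega\|^2$. Neither the instability nor the limit cycle can then occur.

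The classical body-frame PID law with integral time $T_I$ is

$$\tau=-k_P\Big(S_K(Q)+\frac1{T_I}\int_0^tS_K(Q)\,dt\Big)-k_D\Omega .$$

It is (10) with $K_D=k_DI$, $\Gamma=I/T_I$ and $C=0$. Condition (11) becomes $k_DT_I>\lambda_{\max}(J)$, which is the Routh–Hurwitz condition for each axis taken separately.

By Theorem 2, this condition gives local stability for every proportional action. Yet for every non-spherical body, however large the fixed $k_D$ and $T_I$ are, some choices of $k_P$ and $K$ produce a stable coning motion.

## 6. Conclusion and Future Work

For the PID-type law (2), the condition $k_D>k_I$ gives local tracking for every proportional action below the reference angular momentum $2\sqrt{k_D(k_D-k_I)}$, and this bound cannot be raised for any body. It gives almost global regulation for every proportional action only when the inertia is spherical. Adding the gyroscopic term to the integrator removes both restrictions.

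Two questions remain. The proof of Theorem 2 gives no explicit value of $k_P$ at which the coning orbit appears. Also, the weights constructed in Theorems 1(c) and 2(b) need not commute with $J$, and the corresponding sharp results for commuting weights are not determined here.
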